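# Straight Lines in the Boltzmann Manifold and a Short Proof of the Projection Theorem

Claude

*Autonomous unpublished manuscript*

Abstract— **Amari, Kurata, and Nagaoka showed that a positive probability distribution has a unique best approximation by a Boltzmann machine without hidden units. This approximation is the m-projection, it preserves the firing probabilities of single neurons and of pairs, and it splits the error in a Pythagorean way. A short self-contained proof is given here, including existence. It starts from the fact that changing one weight moves the stationary distribution along an ordinary straight line. The proof needs no potential function, no growth estimate, and no convexity inequality, not even the nonnegativity of the divergence. Dual flatness and the geodesic property of the Riemannian learning rule follow in a few more lines.**

## I. Introduction

A Boltzmann machine learns by bringing its stationary distribution close to the distribution $q$ of an environment (Ackley, Hinton, and Sejnowski [1]). Amari, Kurata, and Nagaoka [2] described the goal of this process geometrically. For machines without hidden units, the best approximation is unique and is the m-projection of $q$. Its mixed coordinates are read off directly from $q$, and the error of any other machine splits into two divergences. We take this result, Theorem 4 of [2] with the statements surrounding it, as the main theorem. Its derivation in [2] quotes the general projection and Pythagorean theorems for dually flat manifolds, and it presupposes a point with the required mixed coordinates.

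The statistical content goes back to the theory of contingency tables (Birch [3], Haberman [4]), and short direct proofs are known. One kind minimizes a convex function of the weights after showing that it grows at infinity (Brown [5]; see Dymetman [6] for a recent elementary account). Another maximizes the entropy under linear constraints and shows that the maximum is not on the boundary (see Csiszár [7]). The closest to ours maximizes the likelihood over the closure of the model (Lauritzen [8]).

The proof below uses a feature of Boltzmann machines that general exponential families lack. Each statistic $x_i$ or $x_ix_j$ takes only two values, so every coordinate curve of the manifold is a straight line in the probability simplex. One derivative along such a line identifies critical points, m-projections, and machines with the correct firing probabilities. Existence and uniqueness then need no estimate.

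The individual devices have precedents. The straight lines are those along which iterative proportional fitting moves (Deming and Stephan [9]), and families that are both exponential and mixture families are studied in general by Nagaoka [10]. The gradient formula is from [1], and the passage to the closure is as in [8]. Uniqueness by monotonicity of the logarithm is familiar in chemical kinetics (Horn and Jackson [11], Feinberg [12]). The linearization of the learning equation is that of [2] (see also Fujiwara and Amari [13], Sharon and Kuhnle [14]). What we contribute is their combination into a proof with fewer prerequisites, as detailed in Section V.

## II. The Manifold of Distributions and Its Coordinates

Let $S$ be the set of strictly positive probability distributions on the states $\boldsymbol x=(x_1,\dots,x_n)\in\{0,1\}^n$, and let $\overline S$ be the closed simplex. A sum without an index runs over all states. A tangent vector of $S$ is a function $u(\boldsymbol x)$ with $\sum u=0$. The Fisher metric at $p$ and the divergence are

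$$
\langle u,v\rangle_p=\sum\frac{uv}{p},\qquad D(q,p)=\sum q\log\frac qp. \tag{1}
$$

Every function of $\boldsymbol x$ has a unique expansion in the monomials $X_I=\prod_{i\in I}x_i$, $I\subseteq\{1,\dots,n\}$. Indeed, evaluating at states with $0,1,2,\dots$ active neurons determines the coefficients successively.

The indices $a,b$ will denote sets with one or two elements, so that $X_a$ is $x_i$ or $x_ix_j$. For any function $u$, put

$$
\eta_a(u)=\sum uX_a,\qquad \eta(u)=(\eta_a(u)).
$$

For a distribution, these are the firing probabilities of single neurons and of pairs. The *mixed coordinates* of $p\in S$ are $(\eta(p);\theta^*(p))$, where $\theta^*(p)$ lists the coefficients of degree at least three in $\log p$.

## III. The Boltzmann Manifold and Its Straight Lines

### A. Machines Without Hidden Units

Let $V$ be the linear span of $1$ and the $X_a$. The stationary distributions of machines without hidden units form the set

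$$
B=\{p\in S:\log p\in V\}.
$$

Equivalently, $B$ is given by the linear equations $\theta^*=0$, which is the meaning of its e-flatness.

The coefficients $w^a$ of the $X_a$ in $\log p$ are the weights, with thresholds included. Conversely, any $w$ gives exactly one $p\in B$, by normalizing $\exp\sum_a w^aX_a$. Both correspondences are smooth, so $w$ is a global coordinate system on $B$.

The m-geodesic of $S$ from $p$ to $q$ is the segment $p+t(q-p)$. Thus $p\in B$ is an *m-projection* of $q$ when $q-p$ is orthogonal, in the metric at $p$, to every tangent vector of $B$ at $p$.

### B. The Coordinate Curves

For $p\in B$, define

$$
e_a=p\,\bigl(X_a-\eta_a(p)\bigr).
$$

*Lemma:* The line $p+te_a$, $|t|<1$, lies in $B$, and $e_a=\partial p/\partial w^a$.

*Proof:* Put $c=\eta_a(p)\in[0,1]$. Since $\sum e_a=0$, the total mass remains $1$. The ratio $(p+te_a)/p$ is $1-tc$ where $X_a=0$, and $1+t-tc$ where $X_a=1$. Both values are positive, so

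$$
\log(p+te_a)=\log p+\log(1-tc)+X_a\log\frac{1+t-tc}{1-tc}\ \in V.
$$

The only weight that changes is $w^a$, and its derivative at $t=0$ is $(1-c)+c=1$. ∎

The $e_a$ are therefore a basis of the tangent space of $B$. The factor $p$ in $e_a$ cancels the denominator in (1), which gives

$$
\langle u,e_a\rangle_p=\eta_a(u)\qquad\text{whenever }\sum u=0. \tag{2}
$$

## IV. Best Approximation and Learning

### A. The Projection Theorem

*Theorem 1:* For every $q\in S$, there is exactly one $p\in B$ with $\eta(p)=\eta(q)$, that is, exactly one distribution with mixed coordinates $(\eta(q);0)$. It is the unique m-projection of $q$ onto $B$. It minimizes $D(q,\cdot)$ on $B$ and is the only critical point, so no other local minimum exists. Moreover,

$$
D(q,r)=D(q,p)+D(p,r)\qquad\text{for all }r\in B. \tag{3}
$$

*Proof:* At any $p\in B$, we have

$$
D(q,p+te_a)=D(q,p)-\sum q\log\bigl(1+t(X_a-\eta_a(p))\bigr).
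$$

Differentiating at $t=0$, and using the lemma and (2), we obtain

$$
-\frac{\partial D(q,p)}{\partial w^a}=\eta_a(q)-\eta_a(p)=\langle q-p,e_a\rangle_p. \tag{4}
$$

Hence the critical points, the solutions of $\eta(p)=\eta(q)$, and the m-projections are the same points of $B$.

To find one, consider

$$
L(r)=\prod_{\boldsymbol x}r(\boldsymbol x)^{q(\boldsymbol x)}.
$$

All the exponents are positive, so $L$ is continuous on $\overline S$ and vanishes exactly on its boundary. Let $p$ maximize $L$ on the compact closure of $B$. Then $L(p)>0$, so $p\in S$. Consequently $\log p$ is a limit of elements of the closed subspace $V$, and $p\in B$. Since $D(q,r)=\sum q\log q-\log L(r)$, this $p$ minimizes the divergence on $B$. By (4), $\eta(p)=\eta(q)$.

Distributions with the same $\eta$ give the same expectation to every function in $V$. For $r\in B$, the function $\log(p/r)$ lies in $V$. Therefore

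$$
D(q,r)-D(q,p)=\sum q\log\frac pr=\sum p\log\frac pr=D(p,r),
$$

which is (3). If also $\eta(r)=\eta(q)$, the same observation gives

$$
\sum(p-r)(\log p-\log r)=0.
$$

The logarithm is strictly increasing, so each term is positive unless $p(\boldsymbol x)=r(\boldsymbol x)$. Hence $r=p$. ∎

We write $\Pi q$ for this machine.

### B. Dual Coordinates and the Learning Trajectory

Let $g_{ab}=\langle e_a,e_b\rangle_p$. This is the Gram matrix of a basis, so it has an inverse $(g^{ab})$. By (4), Riemannian steepest descent of $D(q,r_t)$ at rate $\varepsilon>0$ is

$$
\frac{dw^a}{dt}=\varepsilon\sum_b g^{ab}(r_t)\bigl(\eta_b(q)-\eta_b(r_t)\bigr). \tag{5}
$$

This is rule (44) of [2], with the sign corrected to give descent. We state it in continuous time, since the increments in Theorem 5 of [2] are treated as infinitesimal.

*Theorem 2:* The map $\eta$ is a diffeomorphism of $B$ onto the open convex set $\eta(S)$. The coordinates $w$ and $\eta$ are dual with respect to the Fisher metric, so $B$ is dually flat. For $q\in S$ and any initial machine $r_0\in B$, equation (5) has the unique solution

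$$
r_t=\Pi\bigl(e^{-\varepsilon t}r_0+(1-e^{-\varepsilon t})q\bigr),\qquad t\ge0. \tag{6}
$$

It converges to $\Pi q$ along the m-geodesic of $B$, that is, along a straight segment in the coordinates $\eta$.

*Proof:* By Theorem 1, $\eta$ maps $B$ bijectively onto $\eta(S)$, which is convex as a linear image of $S$. By (2),

$$
\frac{\partial\eta_a}{\partial w^b}=\eta_a(e_b)=g_{ab}.
$$

The inverse function theorem shows that the image is open and the inverse is smooth.

Taking $u=\partial p/\partial\eta_b$ in (2) gives

$$
\left\langle\frac{\partial p}{\partial\eta_b},\frac{\partial p}{\partial w^a}\right\rangle_p=\delta^b_a .
$$

Thus a vector field with constant $\eta$-components and one with constant $w$-components have constant inner product. This is the duality of the two flat connections whose affine coordinates are $\eta$ and $w$.

Finally, multiplication by $(g_{ab})$ turns (5) into the equivalent equation $d\eta/dt=\varepsilon(\eta(q)-\eta)$. Its unique solution is

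$$
\eta(r_t)=e^{-\varepsilon t}\eta(r_0)+(1-e^{-\varepsilon t})\eta(q).
$$

This stays in $\eta(S)$ for all $t\ge0$ and tends to $\eta(q)$ along a segment. Applying the smooth inverse of $\eta|_B$ gives (6) and the convergence. ∎

### C. Distributions on the Boundary

Theorem 1 sends inner points of $S$ to machines with finite weights. This is the first assertion of Theorem 6 in [2]. The second is that some boundary points also project to such machines.

To see this, note that (4) does not use the positivity of $q$, provided $0\log0=0$. By (4) and Theorem 1, a point $q\in\overline S$ has an m-projection in $B$ exactly when $\eta(q)\in\eta(S)$.

For $n\ge3$, let $q$ be uniform on the states with $x_1+x_2+x_3$ even. Under this boundary distribution, any two neurons are independent and each fires with probability $1/2$. Its m-projection is therefore the machine $w=0$. For $n\le2$, the vector $\eta(q)$ determines $q$, so there is no such example.

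## V. Conclusions

The whole proof of the projection theorem consists of the lemma, identity (2), and the proof of Theorem 1. It uses two theorems of analysis: a continuous function attains its maximum on a compact set, and a derivative vanishes at an interior extremum. The steps it removes from earlier arguments are as follows.

| Earlier argument | Steps not needed here |
|---|---|
| Dual geometry [2] | Legendre transformation; general projection and Pythagorean theorems; prior knowledge that the mixed coordinates are realized |
| Potential function [5], [6] | Gradient of the log-partition function; showing that $\eta(q)$ is interior to the polytope of expectations; growth at infinity; strict convexity or $D\ge0$ |
| Maximum entropy [7] | Perturbation argument at the boundary; recovery of the exponential form from the constraints; $D\ge0$ |
| Unnormalized exponentials [4], [11], [12] | Growth of an auxiliary function at infinity; return from positive measures to distributions |

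Relative to the closure method [8], the existence step is the same. Straight lines supply the variations, and monotonicity of the logarithm settles uniqueness. The gain over that already short argument is modest and consists in fewer prerequisites rather than a new principle. The lemma also depends on two-valued statistics, whereas the earlier arguments cover general finite exponential families. For Boltzmann machines nothing is lost: the theorem holds for every $n$ and every $q\in S$, and the same identity (2) yields the orthogonality, the dual coordinates, and the learning trajectory.
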